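\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\VVI}{VVI}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Symmetrizability and non-symmetrizability of the solution sets of monotone vector variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
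\maketitle

\begin{abstract}
We ask whether the solution sets of a monotone vector variational inequality can be reproduced by a symmetric one, that is, by convex vector optimization. For strongly monotone, locally Lipschitz operators the answer depends on the number of criteria. With two criteria, the operators can always be replaced by gradients of strongly convex functions without changing the weak Pareto, Pareto, or proper Pareto solution set. With three criteria, there is an open set of affine problems on a tetrahedron whose weak Pareto solution sets come from no convex problem, whatever its constraints and its number of objectives. Examples show that neither assumption of the bicriteria theorem can be dropped, and that symmetrization can raise the condition number from $\kappa$ to $\exp(c\sqrt\kappa)$.
\end{abstract}

\noindent\textbf{Keywords:} Monotone vector variational inequality; symmetric problem; solution set; convex vector optimization; maximum principle

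\section{Introduction}

Vector variational inequalities (VVIs) go back to Giannessi \cite{G80}. The optimality conditions of a smooth convex vector optimization problem form a monotone VVI whose operators are gradients, and such a VVI is called symmetric. Connectedness of the solution sets of monotone VVIs, symmetric or not, is treated in \cite{LKLY98,YY2011,Hieu18}. Hieu \cite{Hieu18} showed that a disconnected weak Pareto solution set has only unbounded components. He also remarked that non-symmetric problems have more interesting solution sets than symmetric ones.

The evidence for this remark comes from unbounded sets. A monotone affine VVI can have a disconnected weak Pareto solution set \cite{YY2011,Hieu19}, whereas a convex problem with polynomial data cannot \cite{Hieu26}. Bounded weak Pareto solution sets are connected in both classes, so connectedness does not distinguish them. This suggests a direct question. \emph{Is the solution set of a strongly monotone VVI always the solution set of some convex vector optimization problem?} We have not found this question in the literature. The closest works known to us are \cite{GP21}, where objectives, not required to be convex, are fitted so that their Pareto critical set contains given data, and \cite{HHIKT20}, where Pareto sets of nondegenerate strongly convex problems are described up to diffeomorphism.

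We prove that, for locally Lipschitz operators, the answer is yes for two criteria and no for three or more. The positive result holds in every dimension and on every closed convex set. It preserves the constraint set, the number of criteria and all three solution sets. The negative result holds for affine operators on a tetrahedron, and also for real analytic operators on $\R^3$ without constraints. It excludes every finite family of continuous convex objectives on every closed convex set. The obstruction is a maximum principle which convex problems obey and monotone ones need not. We also show that the positive result needs both of its assumptions and has no polynomial quantitative version.

The dichotomy resembles one in consumer theory, where the weak axiom of revealed preference implies the strong axiom for two goods \cite{Rose58} but not for three \cite{Gale60}. Our threshold concerns the number of criteria, and the dimension is unrestricted on the positive side. The exponential multiplier in the bicriteria proof is borrowed from the convexification of preferences (see \cite{Kannai77}). To handle constraints, we choose its exponent by means of a maximal function.

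Section \ref{sec_pre} fixes the notation and collects extension results. Section \ref{sec_basic} studies the basic multifunction and proves the maximum principle. The two main theorems are in Section \ref{sec_main}. Section \ref{sec_ex} contains three examples and two open questions.

\section{Preliminaries}\label{sec_pre}

Throughout, $K\subset\R^n$ is nonempty, closed and convex, and $F=(F_1,\dots,F_m)$ consists of continuous maps $F_l:K\to\R^n$. For a single map $Q$, a point $x\in K$ solves $\VI(Q,K)$ if $\la Q(x),y-x\ra\ge0$ for all $y\in K$. Let $\Delta$ be the standard simplex in $\R^m$, and put $F_\xi=\sum_l\xi_lF_l$ for $\xi\in\Delta$. The \emph{basic multifunction} $S$ assigns to $\xi$ the solution set of $\VI(F_\xi,K)$.

\begin{definition}
A point $x\in K$ is a \emph{weak Pareto solution} of $\VVI(F,K)$ if there is no $y\in K$ for which all the numbers $\la F_l(x),y-x\ra$ are negative. It is a \emph{Pareto solution} if there is no $y\in K$ for which they are all nonpositive and not all zero. It is a \emph{proper Pareto solution} if $x\in S(\ri\Delta)$. The three sets are denoted by $\Sol^w(F,K)$, $\Sol(F,K)$ and $\Sol^{pr}(F,K)$.
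\end{definition}

The scalarization theorem of \cite{LKLY98} states that
\begin{equation}\label{scal}
S(\ri\Delta)=\Sol^{pr}(F,K)\subset\Sol(F,K)\subset\Sol^w(F,K)=S(\Delta).
\end{equation}

A map $G$ is \emph{monotone} on a set $E$ if $\la G(y)-G(x),y-x\ra\ge\mu\|y-x\|^2$ on $E$ with $\mu=0$, and \emph{strongly monotone} with modulus $\mu$ if this holds with $\mu>0$. If $G$ is also $L$-Lipschitz, its \emph{condition number} is the least possible value of $L/\mu$. A VVI is (strongly) monotone if every $F_l$ is. We call it \emph{symmetric} if every $F_l$ is the gradient of a $C^1$ function. For $C^1$ operators on $\R^n$, this is the symmetry of the Jacobian matrices required in \cite{Hieu18}.

\begin{definition}
Let $C\subset\R^n$ be closed and convex, and let $f=(f_1,\dots,f_p)$ consist of continuous convex functions on $C$. We write $W(f,C)$ for the set of $x\in C$ such that no $y\in C$ satisfies $f_j(y)<f_j(x)$ for all $j$. A set is \emph{realizable} if it equals $W(f,C)$ for some $p$, $f$ and $C$.
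\end{definition}

By the separation theorem, $x\in W(f,C)$ if and only if $x$ minimizes a convex combination of the $f_j$ on $C$. Hence $W(f,C)=\Sol^w(\nabla f,C)$ for $C^1$ objectives. In particular, the weak Pareto solution set of a symmetric monotone VVI is realizable.

A nonempty compact set is \emph{acyclic} if it has the \v Cech cohomology of a point. Such a set is connected. We use two classical facts \cite[Chapter 6]{Spanier}. By the Vietoris--Begle theorem, if a continuous surjection between compact subsets of Euclidean spaces has convex fibres, then its domain is acyclic exactly when its image is. By Alexander duality, an acyclic subset of a plane has a connected complement.

\begin{lemma}\label{ext_convex}
Let $E\subset\R^n$ be compact, $g:E\to\R$, and $G:E\to\R^n$ continuous. Assume that, for some $\alpha>0$,
$$g(y)-g(x)-\la G(x),y-x\ra\ge\alpha\|y-x\|^2,\quad\forall x,y\in E.$$
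Then there is a strongly convex $f\in C^1(\R^n)$ with $\nabla f=G$ on $E$. If $G$ is Lipschitz, then $\nabla f$ can be chosen Lipschitz.
\end{lemma}

\begin{proof}
Subtract $\frac\alpha2\|x\|^2$ from $g$ and $\alpha x$ from $G$. The left-hand side $R(x,y)$ for the new pair satisfies
$$\tfrac\alpha2\|y-x\|^2\le R(x,y)\le R(x,y)+R(y,x)=\la G(y)-G(x),y-x\ra.$$
By \cite[Theorem 1.7]{AM17a}, a pair $(g,G)$ on a compact set, with $G$ continuous, extends to a convex $C^1$ function and its gradient provided that $R\ge0$, that $R(x,y)=o(\|y-x\|)$ uniformly, and that $R(x,y)=0$ implies $G(x)=G(y)$. By \cite[Theorem 1.3]{AM17b}, there is a convex extension with Lipschitz gradient if $R(x,y)\ge c\|G(y)-G(x)\|^2$ for some $c>0$. The first three conditions hold here, and the last one holds when $G$ is Lipschitz. It remains to add $\frac\alpha2\|x\|^2$ back.
\end{proof}

The next lemma rests on Kirszbraun's theorem \cite{Kirszbraun}: a Lipschitz map from a subset of $\R^n$ to $\R^n$ extends to $\R^n$ with the same constant. Part (b) combines Minty's transformation \cite{Minty} with a strict form of this theorem (compare \cite{Kopecka}).

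\begin{lemma}\label{ext_mono}
Let $E\subset\R^n$ be compact, and let $G:E\to\R^n$ be continuous and strongly monotone with modulus $\mu$.
\begin{description}
\item[\rm(a)] If $G$ is $L$-Lipschitz, it has a strongly monotone Lipschitz extension to $\R^n$ with condition number at most $4L^2/\mu^2$.
\item[\rm(b)] In any case, $G$ has a continuous strongly monotone extension to $\R^n$.
\end{description}
\end{lemma}

\begin{proof}
(a) The map $T=I-\mu L^{-2}G$ has Lipschitz constant at most $\sqrt{1-\mu^2/L^2}\le1-\mu^2/(2L^2)$. Extend it with this constant. Then $L^2\mu^{-1}(I-T)$ extends $G$, has modulus $\mu/2$, and is $2L^2/\mu$-Lipschitz.

(b) Replace $G$ by $G-\frac\mu2I$. It now suffices to find a continuous monotone extension. On the compact set $A=(I+G)(E)$ define $T(x+G(x))=x-G(x)$. Then
\begin{equation}\label{strict}
\|Ta-Ta'\|<\|a-a'\|\quad\text{whenever }a\ne a'.
\end{equation}
Fix $z\notin A$. Let $w$ minimize $\max_{a\in A}\|w-Ta\|/\|z-a\|$, and let $\theta$ be the minimum. If $\theta>0$, then $w$ is a convex combination $\sum\alpha_iTa_i$, with positive weights, over at least two distinct points $a_i$ attaining the maximum. Therefore
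\begin{align*}
\theta^2\sum_i\alpha_i\|z-a_i\|^2&=\tfrac12\sum_{i,j}\alpha_i\alpha_j\|Ta_i-Ta_j\|^2\\
&<\tfrac12\sum_{i,j}\alpha_i\alpha_j\|a_i-a_j\|^2\le\sum_i\alpha_i\|z-a_i\|^2.
\end{align*}
So $\theta<1$, and $T$ stays nonexpansive if we give it the value $w$ on a small open ball around $z$. Extend this map to $\R^n$ and compose it with the projection onto $\conv T(A)$.

Countably many such balls cover $\R^n\setminus A$. Let $T_1,T_2,\dots$ be the corresponding maps. Their average $\sum2^{-i}T_i$ is a bounded extension of $T$, which we again denote by $T$. It satisfies \eqref{strict} on $\R^n$, since near each point outside $A$ some $T_i$ is constant. The map $P=(I+T)/2$ is thus injective and proper, and it is surjective by Brouwer's theorem. Hence $P^{-1}-I$ is continuous. It extends $G$, and it is monotone by \eqref{strict}.
\end{proof}

\section{Basic multifunctions and a maximum principle}\label{sec_basic}

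For a strongly monotone problem, $S(\xi)$ is a single point \cite[Theorem 2.3.3]{FaPa03}, and we regard $S$ as a map.

\begin{proposition}\label{basic}
Assume that $\VVI(F,K)$ is strongly monotone with modulus $\mu$. If $x=S(\xi)$ and $y$ solves $\VI(Q,K)$, then
\begin{equation}\label{two_point}
\la F_\xi(y)-Q(y),y-x\ra\ge\mu\|y-x\|^2.
\end{equation}
The map $S$ is Lipschitz, and its fibres $S^{-1}(x)$ are convex.
\end{proposition}

\begin{proof}
We have $\la F_\xi(x),y-x\ra\ge0\ge\la Q(y),y-x\ra$, and strong monotonicity gives \eqref{two_point}. Taking $Q=F_\eta$, we get $\mu\|S(\xi)-S(\eta)\|\le\|(F_\xi-F_\eta)(S(\eta))\|$. With $\eta$ fixed, this shows that $S(\Delta)$ is bounded. The $F_l$ are then bounded on $S(\Delta)$, so $S$ is Lipschitz. Finally, the inequalities defining $S^{-1}(x)$ are linear in $\xi$.
\end{proof}

By \eqref{two_point}, a uniformly small change of the operators causes a uniformly small change of $S$.

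Part (a) below is a variant of the classical results on the topology of efficient sets (see \cite{Peleg}).

\begin{proposition}\label{sublevel}
Assume that $X=W(f,C)$ is nonempty and compact, and put $\Phi=\sum_j\exp f_j$.
\begin{description}
\item[\rm(a)] Every nonempty set $X\cap\{\Phi\le c\}$ or $X\cap\{f_j\le c\}$ is acyclic.
\item[\rm(b)] If $\Phi$ is constant on a polygonally connected set $E\subset C$ which meets $X$, then $\conv E\subset X$.
\end{description}
\end{proposition}

\begin{proof}
(a) Let $C'\subset C$ be nonempty, compact and convex. Consider the pairs $(\lambda,x)$ such that $\lambda$ is in the standard simplex of $\R^p$ and $x$ minimizes $\sum\lambda_jf_j$ on $C'$. They form a compact set, which projects with convex fibres onto the simplex and onto $W(f,C')$. Thus $W(f,C')$ is acyclic.

Take a closed ball $B$ with $X\subset\inte B$. By convexity, a strictly dominated point is strictly dominated by points arbitrarily close to it. So $W(f,C\cap B)\cap\inte B=X$. This makes $X$ open and closed in the connected set $W(f,C\cap B)$, and the two sets are equal. Now let $C'=C\cap B\cap\{\Phi\le c\}$. A point of $C\cap B$ which dominates a point of $C'$ lies in $C'$. Hence $X\cap\{\Phi\le c\}=W(f,C')$. The same argument applies to $f_j$.

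(b) For a segment $[x,y]\subset E$ we have
$$\Phi\Big(\frac{x+y}2\Big)\le\sum_j\exp\frac{f_j(x)+f_j(y)}2\le\frac{\Phi(x)+\Phi(y)}2,$$
and equality forces $f(x)=f(y)$. So $f$ is constant on $E$. If $x\in E\cap X$, then $f\le f(x)$ componentwise on $\conv E$, and no point of $\conv E$ is strictly dominated.
\end{proof}

When $X$ is an arc, (a) implies that $\Phi$ and each $f_j$ are \emph{unimodal} along $X$, that is, first nonincreasing and then nondecreasing. For three criteria we obtain the following restriction. Here $\partial D$ is the boundary of $D$ in the plane containing $\Delta$, and a convex set counts as a face of itself.

\begin{proposition}\label{max_principle}
Assume that $m=3$, that $\VVI(F,K)$ is strongly monotone, and that $X=\Sol^w(F,K)$ is realizable. Then, for each nonempty compact $D\subset\Delta$, some face of $\conv S(D)$ meets $S(\partial D)$ and is contained in $X$.
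\end{proposition}

\begin{proof}
Write $X=W(f,C)$ and define $\Phi$ as above. Let $c$ be the maximum of $\Phi$ on $S(\partial D)$, attained at $x$. The map $S$ sends $Z=\{\xi\in\Delta:\Phi(S(\xi))\le c\}$ onto $X\cap\{\Phi\le c\}$ with convex fibres. So $Z$ is acyclic, and its complement in the plane is connected. This complement is unbounded and misses $\partial D$; hence it misses $D$.

Consequently $x$ maximizes the convex function $\Phi$ on $\conv S(D)$. Then $\Phi$ is constant on the face which has $x$ in its relative interior. By Proposition \ref{sublevel}(b), this face lies in $X$.
\end{proof}

\section{Symmetrizability and non-symmetrizability}\label{sec_main}

\subsection{Problems with two criteria}

In the presence of constraints, the speed of the solution curve may vanish or vary over many scales. The following lemma provides a parameter adapted to an arbitrary speed $v$.

\begin{lemma}\label{clock}
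Let $v\ge0$ be bounded and measurable on $[0,1]$. There is a nondecreasing absolutely continuous function $\varphi$ such that $\varphi(0)=0$, $\varphi'=0$ a.e.\ on $\{v=0\}$, and
\begin{equation}\label{hardy}
\int_J|\varphi(r)-\varphi(t)|\,v(r)^2\,dr\ge\frac12\Big(\int_Jv\Big)^2
\end{equation}
for every interval $J\subset[0,1]$ and either end point $t$ of $J$. If $v\in\{0\}\cup[c,\infty)$ a.e.\ for some $c>0$, then moreover $\varphi'\le v/c$ a.e.
\end{lemma}

\begin{proof}
We may assume that $v$ is not a.e.\ zero. Extend $v$ by zero to $\R$, and put $d\nu=v^2dr$ and $h=1/v$ on $\{v>0\}$. Then $\int h^2d\nu\le1$. The uncentred maximal function of $h$ with respect to $\nu$ is
$$M(r)=\sup\Big\{\frac{\int_Jv}{\int_Jv^2}:\ J\text{ is an interval},\ r\in J,\ \nu(J)>0\Big\}.$$
For every finite Borel measure $\nu$ on the line, the uncentred maximal operator is bounded on $L^2(\nu)$ (see \cite{GK98}). Hence $\int vM\,dr=\int hM\,d\nu<\infty$, where $vM=0$ on $\{v=0\}$. Put $\varphi(t)=\int_0^tvM$. For $J=[t,s]$, Fubini's theorem gives
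\begin{align*}
\int_t^s(\varphi(r)-\varphi(t))v(r)^2dr&=\int_t^sv(r)M(r)\Big(\int_r^sv^2\Big)dr\\
&\ge\int_t^sv(r)\Big(\int_r^sv\Big)dr=\frac12\Big(\int_t^sv\Big)^2.
\end{align*}
The case $J=[s,t]$ is symmetric. Under the last assumption we have $v\le v^2/c$ a.e., so $M\le1/c$.
\end{proof}

\begin{theorem}\label{two}
Assume that $F_1,F_2$ are strongly monotone and locally Lipschitz on $K$. Then there are strongly convex functions $f_1,f_2\in C^1(\R^n)$ with the following properties.
\begin{description}
\item[\rm(a)] For some increasing homeomorphism $\theta$ of $[0,1]$ and every $t\in[0,1]$, the point $S(1-t,t)$ minimizes $(1-\theta(t))f_1+\theta(t)f_2$ on $K$.
\item[\rm(b)] The problems $\VVI(F,K)$ and $\VVI(\nabla f,K)$ have the same weak Pareto, Pareto, and proper Pareto solution sets. In particular, $\Sol^w(F,K)=W(f,K)$.
\item[\rm(c)] If $K$ is polyhedral, for instance $K=\R^n$, then $\nabla f_1$ and $\nabla f_2$ are Lipschitz.
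\end{description}
\end{theorem}

\begin{proof}
Put $x(t)=S(1-t,t)$, $X=x([0,1])$, and
$$H_t=(1-t)F_1+tF_2,\qquad u(t)=F_1(x(t))-F_2(x(t)).$$
Let $\mu$ be a common modulus of $F_1,F_2$. Let $L>0$ be a Lipschitz constant of $F_1$, $F_2$ and $F_1-F_2$ on the compact set $X$. By Proposition \ref{basic}, the curve $x$ is Lipschitz, its fibres are intervals, and
\begin{equation}\label{separation}
(t-s)\la u(t),x(t)-x(s)\ra\ge\mu\|x(t)-x(s)\|^2,\quad\forall s,t\in[0,1].
\end{equation}
With $v=\|x'\|$ and $\rho=\la u,x'\ra$, it follows that $\rho\ge\mu v^2$ a.e.

Take $\varphi$ from Lemma \ref{clock}. If $x(s)=x(t)$, then $v=0$ between $s$ and $t$, so $\varphi(s)=\varphi(t)$. The converse follows from \eqref{hardy}. For $\lambda>0$ define
\begin{align*}
a(t)&=e^{\lambda\varphi(t)},& G_1(t)&=F_2(x(t))+a(t)u(t),\\
b(t)&=e^{\lambda(\varphi(1)-\varphi(t))},& G_2(t)&=F_1(x(t))-b(t)u(t).
\end{align*}
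The functions $\varphi(t)$, $G_l(t)$ and $g_l(t)=\int_0^t\la G_l,x'\ra$ depend only on the point $x(t)$. Since $x$ is a quotient map, they define continuous functions on $X$. We claim that, for all large $\lambda$,
\begin{equation}\label{claim}
R(t,s):=\int_t^s\la G_1(r)-G_1(t),x'(r)\ra dr\ge L\|x(s)-x(t)\|^2,\quad\forall s,t.
\end{equation}

Let $J$ be the interval between $s$ and $t$, and let $\ell=\int_Jv$. Note that $\int_J\|x(r)-x(t)\|v(r)dr\le\ell^2/2$. In the decomposition
$$G_1(r)-G_1(t)=\big[F_2(x(r))-F_2(x(t))+a(t)(u(r)-u(t))\big]+(a(r)-a(t))u(r),$$
the bracket has norm at most $2La(t)\|x(r)-x(t)\|$. As $a$ is nondecreasing, we obtain
\begin{equation}\label{near}
\frac{R(t,s)}{a(t)}\ge-L\ell^2+\mu\int_J\Big|\frac{a(r)}{a(t)}-1\Big|v(r)^2dr.
\end{equation}
Put $\delta=\mu/(8L)$ and require $\lambda\ge1/\delta$.

Suppose first that $\varphi(t)-\varphi(s)\le\delta$. This includes all pairs with $s\ge t$. Since $e^z-1\ge z$ for $z\ge0$ and $1-e^{-z}\ge z/2$ for $0\le z\le1$, we have
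$$\Big|\frac{a(r)}{a(t)}-1\Big|\ge\frac{|\varphi(r)-\varphi(t)|}{2\delta},\quad\forall r\in J.$$
By \eqref{hardy}, the right-hand side of \eqref{near} is at least $-L\ell^2+\mu\ell^2/(4\delta)=L\ell^2$. This gives \eqref{claim} for these pairs.

The pairs with $\varphi(t)-\varphi(s)\ge\delta$ form a compact set on which $s<t$ and $x(s)\ne x(t)$. By \eqref{separation}, $\la u(t),x(t)-x(s)\ra\ge c_0>0$ on this set. With $\ell_0=\int_0^1v$, these pairs satisfy
$$R(t,s)\ge-\frac L2\ell_0^2+a(t)\big(c_0-\varepsilon_\lambda(t)\big),\qquad
\varepsilon_\lambda(t)=\int_0^te^{-\lambda(\varphi(t)-\varphi(r))}\rho(r)dr.$$
The function $\rho$ vanishes a.e.\ on each level set of $\varphi$. So the continuous functions $\varepsilon_\lambda$ decrease to zero as $\lambda\to\infty$, and the convergence is uniform by Dini's theorem. Since $a(t)\ge e^{\lambda\delta}$ here, $R(t,s)\ge L\ell_0^2$ for all these pairs once $\lambda$ is large. This proves \eqref{claim}.

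Exchanging $F_1$ with $F_2$ and $t$ with $1-t$ gives the same inequality for $G_2$. Fix a $\lambda$ that works for both. Since $R(t,s)=g_1(s)-g_1(t)-\la G_1(t),x(s)-x(t)\ra$, and likewise for $G_2$, Lemma \ref{ext_convex} yields strongly convex $f_1,f_2\in C^1(\R^n)$ with $\nabla f_l(x(t))=G_l(t)$.

(a) We have
$$G_1(t)=H_t(x(t))+(a(t)-1+t)u(t),\qquad G_2(t)=H_t(x(t))-(b(t)-t)u(t).$$
The coefficient $a(t)-1+t$ increases strictly from $0$, and $b(t)-t$ decreases strictly to $0$. Hence
$$\theta(t)=\frac{a(t)-1+t}{a(t)+b(t)-1}$$
is an increasing homeomorphism of $[0,1]$. The gradient of $(1-\theta(t))f_1+\theta(t)f_2$ at $x(t)$ is $H_t(x(t))$, and $x(t)$ solves $\VI(H_t,K)$. This proves (a).

(b) By (a) and \eqref{scal}, the weak Pareto solution sets agree, and so do the proper ones. For the Pareto solution sets, only $x(0)$ and $x(1)$ need to be examined. The point $\bar x=x(0)$ solves $\VI(F_1,K)$. So it fails to be a Pareto solution exactly when some $y\in K$ satisfies
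$$\la F_1(\bar x),y-\bar x\ra=0>\la F_2(\bar x),y-\bar x\ra.$$
This condition is the same for $\nabla f$, because $G_1(0)=F_1(\bar x)$ and $G_2(0)=b(0)F_2(\bar x)+(1-b(0))F_1(\bar x)$. The point $x(1)$ is treated symmetrically.

(c) By Lemma \ref{ext_convex}, it suffices to show that $\varphi$ is Lipschitz as a function on $X$. For a face $Q$ of $K$, let $T_Q=\{t:x(t)\in\ri Q\}$, and let $P$ be the orthogonal projection onto the linear space parallel to $Q$. On $\cl T_Q$ we have $x(t)\in Q$ and $PH_t(x(t))=0$. Therefore
$$|s-t|\,\|Pu(t)\|=\|P(H_s(x(s))-H_s(x(t)))\|\le L\|x(s)-x(t)\|$$
for $s,t\in\cl T_Q$. If $Pu$ vanishes somewhere on $\cl T_Q$, then $x$ is constant on $T_Q$ by \eqref{separation}. Otherwise $\|Pu\|$ has a positive lower bound there. The finitely many sets $T_Q$ cover $[0,1]$, and each has at most countably many isolated points. Hence $v\in\{0\}\cup[c,\infty)$ a.e.\ for some $c>0$.

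It follows that $|\varphi(s)-\varphi(t)|\le\ell/c$ and
$$\|u(t)\|\,\|x(s)-x(t)\|\ge\int_J\rho-\frac L2\ell^2\ge\ell\Big(\mu c-\frac L2\ell\Big).$$
For $\ell\le\mu c/L$, this bounds $\ell$ by a constant multiple of $\|x(s)-x(t)\|$. On the compact set of pairs with $\ell\ge\mu c/L$, the distance $\|x(s)-x(t)\|$ has a positive lower bound. Thus $\varphi$ is Lipschitz on $X$.
\end{proof}

\subsection{Problems with three criteria}

\begin{theorem}\label{three}
Let $m=n=3$.
\begin{description}
\item[\rm(a)] There is a strongly monotone affine VVI on a tetrahedron whose weak Pareto solution set is not realizable. The same is true of every strongly monotone VVI on this tetrahedron whose operators are uniformly close enough to the given ones.
\item[\rm(b)] There are strongly monotone, Lipschitz, real analytic maps $F_1,F_2,F_3$ on $\R^3$ such that $\Sol^w(F,\R^3)$ is not realizable.
\end{description}
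\end{theorem}

\begin{proof}
Identify $\R^3$ isometrically with $\Pi=\{x\in\R^4:\sum x_i=1\}$, and let $K=\conv\{e_1,\dots,e_4\}$. Values of operators are written in $\R^4$ and are understood to be projected orthogonally onto the direction space of $\Pi$. This does not affect scalar products with differences of points of $\Pi$.

(a) For $w=(s,t)\in\R^2$ put $V_w(x)=x+A(w)x$, where
$$A(w)=\begin{bmatrix}
0&-3-s&3s+t&3-t\\
3+s&0&-3-t&3t-s\\
-3s-t&3+t&0&s-3\\
t-3&s-3t&3-s&0
\end{bmatrix}.$$
The matrix is skew-symmetric, so $V_w$ is strongly monotone with modulus $1$. Let $F_l=V_{c_l}$, where
$$c_1=(-20,-20),\qquad c_2=(60,-20),\qquad c_3=(-20,60).$$
Then $F_\xi=V_w$ for $w=\sum\xi_lc_l$. We identify $\Delta$ with the triangle $\conv\{c_1,c_2,c_3\}$, whose interior contains $[-13,13]^2$. Put $X=S(\Delta)$.

A point $x\in K$ solves $\VI(V_w,K)$ exactly when the $i$-th coordinate of $V_w(x)$ is minimal for every $i$ with $x_i>0$. The minimal value is then $\la V_w(x),x\ra=\|x\|^2>0$. We also have the symmetry
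$$A_{i+1,j+1}(-t,s)=A_{ij}(s,t),$$
with indices taken modulo $4$. We establish three facts.

\emph{All vertices of $K$ belong to $X$.} For $w_1=(-1.9,\,4.2)$ we have $V_{w_1}(e_1)=(1,\,1.1,\,1.5,\,1.2)$. So $S(w_1)=e_1$. By symmetry $S(w_i)=e_i$, where $w_2,w_3,w_4$ are the successive rotations of $w_1$ through a right angle.

\emph{None of the four edges $[e_i,e_{i+1}]$ is contained in $X$.} At $x=(3e_1+e_2)/4$, the first, second and fourth coordinates of $V_w(x)$ are $-s/4$, $(10+3s)/4$ and $(s-9)/4$. Equality of the first two gives $s=-5/2$, and then the fourth is negative. So $x$ is a solution for no $w\in\R^2$. By symmetry, no point $(3e_i+e_{i+1})/4$ lies in $X$.

\emph{The edges $[e_1,e_3]$ and $[e_2,e_4]$ miss $S(\partial\Delta)$.} It suffices to show that a solution on these edges forces $w\in[-13,13]^2$. If $e_1$ is a solution, then $s\ge-2$, $t\ge4$ and $3s+t\le-1$, so $w\in[-2,0]\times[4,5]$. If $(1-\sigma)e_1+\sigma e_3$ is a solution with $0<\sigma<1$, equality of the first and third coordinates gives $r:=3s+t=2\sigma-1$. Positivity of the other two coordinates reads
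$$3(1-2\sigma)+(1+2\sigma)s-\sigma r>0,\qquad-3(1-2\sigma)-(3-2\sigma)s+(1-\sigma)r>0.$$
Hence $|s|<4$ and $|t|<13$. The remaining cases follow by symmetry.

By the first fact, $\conv X=K$. By the second, a face of $K$ contained in $X$ lies in $[e_1,e_3]$ or in $[e_2,e_4]$. By the third, such a face misses $S(\partial\Delta)$. Proposition \ref{max_principle}, with $D=\Delta$, shows that $X$ is not realizable.

The first fact survives small perturbations, because the $i$-th coordinate of $V_{w_i}(e_i)$ is strictly smaller than the others. The other two follow from the disjointness of certain compact sets, so they survive by \eqref{two_point}.

(b) The matrix $N(w)=A(w)-A(0)$ is skew-symmetric and linear in $w$. Define a skew-symmetric bilinear map $\beta$ with values in $\R^2$ by $\la w,\beta(x,y)\ra=\la N(w)x,y\ra$. Inequality \eqref{two_point}, applied to the solutions $e_i$ found in (a), gives
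\begin{equation}\label{vertices}
\la w_i-w_j,\beta(e_i,e_j)\ra\ge2\quad\text{for }i\ne j.
\end{equation}

We have $\beta(e_1,d)=(d_2-3d_3,\,d_4-d_3)$. On the direction space of $\Pi$, the kernel of this map is spanned by $(-5,3,1,1)$, which points from $e_1$ into $\inte K$. Take the surface of a circular cone with apex $e_1$ and this axis, so narrow that all its rays enter $\inte K$. Let $Y_1$ be its part within distance $\varepsilon$ of $e_1$. The cone is a Lipschitz graph over the plane orthogonal to its axis. So $\beta(e_1,\cdot)$ maps $Y_1$ onto a filled ellipse centred at $0$, and it is bi-Lipschitz there with constants independent of $\varepsilon$. Define $Y_2,Y_3,Y_4$ by symmetry, put $Y=\bigcup Y_i$, and let
$$\omega(x)=w_i-\beta(e_i,x),\qquad G(x)=-N(\omega(x))x\qquad(x\in Y_i).$$
Skew-symmetry gives
$$\la G(y)-G(x),y-x\ra=\la\omega(x)-\omega(y),\beta(x,y)\ra.$$
For $x,y\in Y_i$, this equals
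$$\la\beta(e_i,y-x),\beta(x,y-x)\ra=\|\beta(e_i,y-x)\|^2+O(\varepsilon)\|y-x\|^2.$$
For points of different cones it is at least $2-O(\varepsilon)$, by \eqref{vertices}. Thus, for small $\varepsilon$, the map $G$ is strongly monotone and Lipschitz on $Y$. Extend it to $\Pi$ by Lemma \ref{ext_mono}(a), and consider the unconstrained problem with $F_l(x)=G(x)+N(c_l)x$.

For small $\varepsilon$, the set $D=\omega(Y)$ consists of four disjoint filled ellipses in $\Delta$. The new problem satisfies $S(\omega(x))=x$ for $x\in Y$. Hence $\conv S(D)=K$, while $S(\partial D)$ consists of the rims of the four cones. So
\begin{equation}\label{hidden}
S(\partial D)\subset\inte\conv S(D).
\end{equation}
Convolving $G$ with a narrow Gaussian makes it real analytic, keeps its modulus and its Lipschitz constant, and changes it uniformly little. By \eqref{two_point}, inclusion \eqref{hidden} persists.

If $S(\Delta)$ were realizable, Proposition \ref{max_principle} and \eqref{hidden} would force it to contain the three-dimensional set $\conv S(D)$. But $S(\Delta)$ is a Lipschitz image of a triangle, so it has volume zero.
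\end{proof}

\begin{remark}
Non-realizable examples of both kinds exist for all $m\ge3$ and $n\ge3$. Repeating an operator does not change the weak Pareto solution set. The operators $(x,y)\mapsto(F_l(x),y)$, with $y\in\R^{n-3}$ unconstrained, have the basic multifunction $(S,0)$, to which Proposition \ref{max_principle} applies in the same way.
\end{remark}

\section{Examples and open questions}\label{sec_ex}

\subsection{Examples}

All three examples have two criteria. The first shows that strong monotonicity cannot be replaced by monotonicity in Theorem \ref{two}.

\begin{example}
Let $K=[-1,1]\times[-1,0]$ and $V_w(x)=(wx_2,\,1-wx_1)$. The affine maps $F_1=V_{-2}$ and $F_2=V_2$ are monotone, and their convex combinations are the $V_w$ with $|w|\le2$. No $V_w$ vanishes in $\inte K$. The left, bottom and right edges of $K$ consist of solutions for $w=-1,0,1$, respectively. A point $(x_1,0)$ is a solution exactly when $wx_1\ge1$. So the weak Pareto solution set is the arc
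$$X=\partial K\setminus\big((-\tfrac12,\tfrac12)\times\{0\}\big).$$
Suppose that $X$ is realizable. The unimodal function $\Phi$ attains its maximum over $X$, and hence over $K=\conv X$, at one of the points $(\pm\frac12,0)$. Then $\Phi$ is constant on the top edge. Proposition \ref{sublevel}(b) puts this edge in $X$, a contradiction.
\end{example}

The other two examples use a staircase in $\R^3=\R^2\times\R$. For $p=(y,z)$ and $q=(y',z')$ put
$$U(p)=(-2y_2,\,2y_1,\,1),\qquad d(p,q)=z'-z+2\det(y,y').$$
Then $d(p,q)=\la U(p),q-p\ra=\la U(q),q-p\ra$. This is the vertical displacement in the Heisenberg group, and the construction was suggested by the vertical curves of \cite{AY24}. On an arc $\gamma:[0,T]\to\R^3$ define
\begin{equation}\label{on_arc}
F_1(\gamma(t))=t\,U(\gamma(t)),\qquad F_2(\gamma(t))=(t-T)\,U(\gamma(t)).
\end{equation}
For $l=1,2$ we have
\begin{equation}\label{arc_mono}
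\la F_l(\gamma(t))-F_l(\gamma(s)),\gamma(t)-\gamma(s)\ra=(t-s)\,d(\gamma(s),\gamma(t)).
\end{equation}
Moreover, $(T-t)F_1+tF_2$ vanishes at $\gamma(t)$. So the arc equals $\Sol^w(F,\R^3)$ for any continuous strongly monotone extensions of $F_1,F_2$.

Let $b_0=(1,0)$, $b_1=(0,1)$, $b_2=(-1,-1)$ and $b_{k+3}=b_k$, so that $\det(b_k,b_{k+1})=1$. From now on, $\gamma$ is the piecewise affine curve with nodes
$$\gamma(7k)=(b_k,5k),\qquad\gamma(7k+6)=(b_k,5k+6),\qquad k=0,1,\dots$$
It alternates between vertical \emph{risers} of length $6$ and \emph{ramps} which descend by $1$.

\begin{lemma}\label{stairs}
The staircase has the following properties.
\begin{description}
\item[\rm(a)] For $s<t$, $d(\gamma(s),\gamma(t))\ge(t-s)/4$ and
$$(t-s)/12\le\|\gamma(t)-\gamma(s)\|\le\sqrt6\,(t-s).$$
\item[\rm(b)] Let a convex function be monotone along a part of $\gamma$. Number the full risers of this part $0,1,2,\dots$ in the direction in which the function does not decrease, and let $\delta_k$ be its increment along riser $k$. Then $\delta_k\ge\frac12(\frac65)^{k-3}\delta_3$ for $k\ge3$.
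\end{description}
\end{lemma}

\begin{proof}
(a) On a ramp and its two adjacent risers, $y=b_k+\sigma(b_{k+1}-b_k)$ with $0\le\sigma\le1$, and the parameter equals $z+2\sigma+2k$. So $d=t-s$ there. Otherwise $\gamma([s,t])$ contains $j\ge1$ full risers and parts of other risers of some total length $r\ge0$, and it meets at most $j+1$ ramps. Since $|\det|\le1$ on $\conv\{b_0,b_1,b_2\}$,
$$d\ge6j+r-(j+1)-2\ge\tfrac14(7j+1+r)\ge\tfrac14(t-s).$$
The distance estimates follow from $\|U\|\le3$ on $\gamma$ and $\|\gamma'\|\le\sqrt6$.

(b) Risers $k$ and $k+3$ lie on one vertical line, with a gap of length $9$ between them. The increment across this gap is at least $\delta_{k+1}+\delta_{k+2}$. Convexity on the line gives $\delta_{k+3}/6\ge(\delta_{k+1}+\delta_{k+2})/9$. In particular $\delta_4\ge\frac23\delta_3$. The assertion follows by induction, because $\frac23(1+\frac65)\ge(\frac65)^2$.
\end{proof}

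\begin{example}
\emph{There is $c>0$ such that, for all large $\kappa$, some unconstrained bicriteria problem in $\R^3$ has operators of condition number at most $\kappa$ and the following property. In any representation $\Sol^w(F,\R^3)=W(f,C)$ by strongly convex functions with Lipschitz gradients, every $\nabla f_j$ has condition number at least $\exp(c\sqrt\kappa)$.}

Take $T=14N+20$ with $N\ge3$, so that $X=\gamma([0,T])$ has $2N+3$ risers. By \eqref{arc_mono} and Lemma \ref{stairs}(a), the maps \eqref{on_arc} have modulus $1/24$ and Lipschitz constant $36+2T$ on $X$. Lemma \ref{ext_mono}(a) extends them with condition number $O(N^2)$, and then $\Sol^w(F,\R^3)=X$.

Suppose that $X=W(f,C)$ and that $\nabla f_j$ has modulus $\mu'$ and Lipschitz constant $L'$. Being unimodal, $f_j$ is monotone along a part of $X$ containing $N+1$ risers. Use the notation of Lemma \ref{stairs}(b). Strong convexity gives $\delta_3\ge18\mu'$. Risers $3$ and $N$ differ by a translation of length at most $5N$, so $\delta_N-\delta_3\le30NL'$. Therefore
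$$\frac{L'}{\mu'}\ge\frac3{5N}\Big(\frac12\Big(\frac65\Big)^{N-3}-1\Big).$$
It remains to take $N$ proportional to $\sqrt\kappa$.
\end{example}

\begin{example}
\emph{There are continuous strongly monotone maps $F_1,F_2$ on $\R^3$ such that $\Sol^w(F,\R^3)$ is not realizable.} So the Lipschitz assumption in Theorem \ref{two} is also needed.

We insert small staircases into a vertical segment. For $0<h\le1$ put
$$\Lambda_h(y,z)=\big(h^2(y-b_0),\ h^3(z-2\det(y,b_0))\big),\qquad U_h(y,z)=\Big(-\frac{2y_2}h,\frac{2y_1}h,1\Big),$$
and $d_h(p,q)=\la U_h(p),q-p\ra=\la U_h(q),q-p\ra$. Then $d_h(\Lambda_hp,\Lambda_hq)=h^3d(p,q)$, and $d_h$ is invariant under vertical translations. Fix a small $\varepsilon>0$. For $j\in\mathbb Z$ let
$$z_j=\operatorname{sign}(j)(1-2^{-|j|}),\quad h_j=\varepsilon2^{-|j|},\quad\Sigma_j=\Lambda_{h_j}(\gamma([0,90]))+(0,0,z_j).$$
The block $\Sigma_j$ has diameter $O(h_j^2)$. Its risers $0,3,\dots,12$ lie on the $z$-axis, and its end points are $66h_j^3$ apart.

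In the segment from $(0,0,-1)$ to $(0,0,1)$, replace the part between the end points of each $\Sigma_j$ by $\Sigma_j$. Call the resulting arc $X$. Parametrize it from bottom to top, with unit speed outside the blocks, and on $\Sigma_j$ with parameter increments $h_j$ times those of $\gamma$. The parameter interval $[0,T]$ has $T\le3$ for small $\varepsilon$. Define $F_1,F_2$ on $X$ as in \eqref{on_arc}, using $U_{h_j}$ on $\Sigma_j$ and $(0,0,1)$ elsewhere in place of $U$. These maps are continuous, since $U_{h_j}$ equals $(0,0,1)$ on the axis and differs from it by $O(h_j)$ on $\Sigma_j$.

Let $p$ precede $q$ on $X$, with parameter difference $\tau$, and put $E=\la F_l(q)-F_l(p),q-p\ra$. We check that $E\ge\mu\|q-p\|^2$ for a fixed $\mu>0$.
\begin{itemize}
\item If $p,q\in\Sigma_j$, then $E=\tau d_{h_j}(p,q)$. The estimate follows from Lemma \ref{stairs}(a), since $\Lambda_h$ has Lipschitz constant $O(h^2)$.
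\item If each of $p,q$ is outside the blocks or is an end point of a block, then $E=\tau\|q-p\|\ge\|q-p\|^2$.
\item If one point is in $\Sigma_j$ and the other is outside the blocks, then again $E=\tau d_{h_j}(p,q)$. Both factors are additive when we split at the end point of $\Sigma_j$ between $p$ and $q$. So the two preceding cases give the estimate, with half the constant.
\item If $p\in\Sigma_i$ and $q\in\Sigma_j$ with $i<j$, put $g=z_j-z_i\le2$. Then $h_i,h_j\le2\varepsilon g$. For small $\varepsilon$, both $\tau$ and the difference of heights are at least $g/2$, and $\|q-p\|\le2g$. The horizontal coordinates contribute $O(\varepsilon^3g^3)$ to $E$. Hence $E\ge g^2/8$.
\end{itemize}
Lemma \ref{ext_mono}(b) now gives continuous strongly monotone extensions, and $\Sol^w(F,\R^3)=X$.

Suppose that $X$ is realizable. The unimodal function $\Phi$ is nondecreasing towards one end of $X$ on a neighbourhood of that end. It is not constant there, since otherwise $X$ would contain the convex hull of a block, by Proposition \ref{sublevel}(b). So the restriction of $\Phi$ to the axis, which is convex, eventually has positive slope towards that end. In every subsequent block, Lemma \ref{stairs}(b) gives $\delta_{12}\ge2\delta_3$, and risers $3$ and $12$ lie on the axis. Thus the slope at least doubles across each such block. The gaps between consecutive blocks have lengths comparable to $2^{-|j|}$. Hence the increments of $\Phi$ over infinitely many gaps are bounded below by a positive constant. This contradicts the boundedness of $\Phi$ on the compact set $X$.
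\end{example}

\subsection{Open questions}

Theorem \ref{three} uses three variables, and its obstruction depends on the position of the solution set in its convex hull. Two questions therefore remain.

\begin{question}
Is the weak Pareto solution set of every strongly monotone Lipschitz VVI in $\R^2$ realizable, whatever the number of criteria?
\end{question}

\begin{question}
Is the weak Pareto solution set of every strongly monotone VVI with $m$ criteria homeomorphic to that of a symmetric monotone VVI with $m$ criteria?
\end{question}

\end{document}
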